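# Identifiability of Mixture Models from Grouped Samples: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the grouped-sample version of a finite mixture model, observations arrive in groups, and all members of a group come from one unobserved component. Vandermeulen and Scott proved that, on any measurable space, groups of size $2m-1$ identify every mixture with $m$ components. They also proved that size $2m-2$ is insufficient on every nontrivial space. Their proofs use tensor products of Hilbert spaces. We prove each statement in full in a few lines of elementary probability. For the first, we write down a statistic whose mean is the weight of a prescribed component. For the second, we observe that $2m-2$ draws from an urn with $2m-1$ balls must miss a ball.

## 1. Introduction

A finite mixture model consists of probability measures $\mu_1,\ldots,\mu_m$, called components, and positive weights $w_1,\ldots,w_m$ summing to one. It can be recorded as the single measure $\mathscr P=\sum_i w_i\delta_{\mu_i}$. The model is identifiable when the law of the data distinguishes it from every other model with at most $m$ components.

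If each observation comes from a freshly selected component, the data reveal only the average $\sum_i w_i\mu_i$. More can be learned from *random groups*, in which one component is selected and then sampled $n$ times independently. Vandermeulen and Scott (2015) showed that $n=2m-1$ always suffices, with no assumption on the components or the sample space, and that this value is sharp. This paper gives simpler proofs of these two theorems.

### 1.1 Why Do $2m-1$ Observations Suffice?

Two competing mixtures have at most $2m$ components between them, so any one component has at most $2m-1$ rivals. We assign one observation in the group to each rival. From that observation we form a quantity with mean zero under the rival and mean one under the chosen component. The product of these quantities has mean zero under every rival, so its mean under either mixture is the weight of the chosen component.

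## 2. Related Work

The threshold $2m-1$ for binomial mixtures goes back to Teicher (1963). Rabani et al. (2014) obtained it, with a learning algorithm, on finite sample spaces. Tahmasebi et al. (2018) used a characteristic polynomial to obtain a corresponding threshold for mixtures of product measures on finite alphabets.

For arbitrary measurable spaces, Vandermeulen and Scott (2015, 2019) represent the components by densities in an $L^2$ space. They identify product measures with tensor powers and prove by induction that those powers are linearly independent. Vandermeulen and Saitenmacher (2022) prove a generalization using the same embedding and a Hilbert space version of Kruskal's theorem. Newman (2026, Appendix A) rederives established finite-mixture bounds on Polish spaces within a framework of moment operators. Our comparison in Section 6.1 covers the proofs for arbitrary measurable spaces, and not that appendix.

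The closest antecedent of our first proof is Lemma 5.2 of Vandermeulen and Saitenmacher (2022). It isolates one tensor power by pairing with a tensor product of vectors, each orthogonal to some of the rivals. The underlying device is Lagrange interpolation, which also gives a standard proof that $2m-1$ moments identify an $m$-atomic law on the line (see Wu and Yang, 2020, Lemma 4). We do not claim this device as new. Our simplification is to build the factors directly from events, which removes the embedding and the linear algebra.

Our second proof uses the folklore fact that a proper subset of uniformly random bits says nothing about their parity. It passes from bits to their sum, as in the symmetrization argument of Minsky and Papert (1969). The resulting mixtures are the classical moment-matching pair given by a finite difference. Describing them by an urn lets us verify the matching without calculation.

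## 3. Problem Setup

Fix a measurable space $(\Omega,\mathcal F)$. We write $\delta_x$ for the unit mass at $x$ and $\mu^{\times n}$ for the $n$-fold product of a probability measure $\mu$. The terminology is that of Vandermeulen and Scott (2015).

**Definition 1.** A *mixture of measures with $m$ components* is a measure $\mathscr P=\sum_{i=1}^m w_i\delta_{\mu_i}$, where the $\mu_i$ are distinct probability measures on $(\Omega,\mathcal F)$ and the $w_i$ are positive and sum to one.

Thus $\mathscr P(\{\rho\})$ is the weight of a probability measure $\rho$, and is zero when $\rho$ is not a component. A random group of size $n$ has law
$$
V_n(\mathscr P)=\sum_{i=1}^m w_i\,\mu_i^{\times n}.
$$
For $n=0$ this is the unit mass on the empty tuple.

**Definition 2.** A mixture $\mathscr P$ with $m$ components is *$n$-identifiable* if the only mixture $\mathscr P'$ with at most $m$ components and $V_n(\mathscr P')=V_n(\mathscr P)$ is $\mathscr P$ itself.

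## 4. Results

Both statements are due to Vandermeulen and Scott (2015). The first is their main theorem, and the second shows that it is sharp.

**Theorem 1.** *On any measurable space, every mixture of measures with $m$ components is $n$-identifiable for all $n\ge 2m-1$.*

**Theorem 2.** *Suppose $\mathcal F\ne\{\emptyset,\Omega\}$ and $m\ge1$. Then some mixture of measures with $m$ components fails to be $n$-identifiable for every $n\le 2m-2$.*

The proofs treat each range of $n$ at once, so no monotonicity lemmas are needed.

## 5. Expectations of Products

We use one identity. If $r\le n$ and $f_1,\ldots,f_r$ are measurable real functions on $\Omega$, each taking finitely many values, then
$$
\int \prod_{j=1}^r f_j(x_j)\;dV_n(\mathscr P)(x)=\sum_{\rho}\mathscr P(\{\rho\})\prod_{j=1}^r\int f_j\,d\rho. \tag{1}
$$
For indicators $f_j=\mathbf 1_{A_j}$, this is the definition of $V_n(\mathscr P)$ evaluated on the rectangle $A_1\times\cdots\times A_r\times\Omega^{n-r}$. The general case follows because both sides are linear in each $f_j$. An empty product equals one.

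## 6. Proofs of Theorems

**Proof of Theorem 1.** Let $\mathscr P$ and $\mathscr P'$ have at most $m$ components each, with $V_n(\mathscr P)=V_n(\mathscr P')$. Let $\mu$ be a component of either one. List all the other measures that are components of either one as $\nu_1,\ldots,\nu_r$, so that $r\le 2m-1\le n$.

Since $\mu\ne\nu_j$, there is an event $A_j$ with $\mu(A_j)\ne\nu_j(A_j)$. The function
$$
f_j=\frac{\mathbf 1_{A_j}-\nu_j(A_j)}{\mu(A_j)-\nu_j(A_j)}
$$
has mean $1$ under $\mu$ and mean $0$ under $\nu_j$. Hence, for either mixture, only the term $\rho=\mu$ survives in (1), and
$$
\mathscr P(\{\mu\})=\int\prod_{j=1}^r f_j(x_j)\,dV_n(\mathscr P)=\int\prod_{j=1}^r f_j(x_j)\,dV_n(\mathscr P')=\mathscr P'(\{\mu\}).
$$
As $\mu$ was arbitrary, $\mathscr P=\mathscr P'$. ∎

**Proof of Theorem 2.** Choose $F\in\mathcal F$ and points $\omega_1\in F$, $\omega_0\notin F$. Put $N=2m-1$. A string $b\in\{0,1\}^N$ describes an urn with $N$ balls, in which ball $i$ is labeled $\omega_{b_i}$. Let $\mu_b$ be the law of the label on a uniformly drawn ball. It depends only on the number $|b|$ of ones in $b$, and it determines that number because $\mu_b(F)=|b|/N$.

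Let $\mathscr P$ be the law of $\mu_b$ when $b$ is uniform among strings with $|b|$ even. Define $\mathscr P'$ likewise with $|b|$ odd. The set $\{0,\ldots,N\}$ contains $m$ even and $m$ odd numbers, so these are different mixtures with exactly $m$ components each.

Under either mixture, a random group is obtained by drawing $n$ balls uniformly with replacement, independently of $b$, and reading their labels. Condition on the sequence of balls drawn. Since $n<N$, some ball $i$ is never drawn. Flipping $b_i$ is a bijection from even strings to odd strings that leaves the observed labels unchanged. The conditional law of the group is therefore the same under both mixtures. Averaging over the sequence of balls gives $V_n(\mathscr P)=V_n(\mathscr P')$. ∎

### 6.1 Discussion of the Proof of Theorem 1

The original proof has four stages:

1. Cancel shared components, renormalize, and reduce the group size.
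2. Pass to Radon–Nikodym derivatives, and check that they are square integrable and pairwise noncollinear.
3. Identify the densities of the product measures, and transfer them to a Hilbert tensor power by a unitary map.
4. Prove linear independence of the tensor powers by induction, using Hilbert–Schmidt operators.

Lemma 5.2 of Vandermeulen and Saitenmacher (2022) shortens the fourth stage. Since it concerns vectors in a Hilbert space, it is applied only after the second and third.

The proof above has none of these stages. Shared components need no separate treatment, because each weight is computed directly. The functions $f_j$ are explicit and take only two values. The measure theory consists of two definitions: distinct measures differ on some event, and product measures multiply on rectangles.

The proof also avoids a reduction to the one-dimensional moment problem. That route must first construct one function whose means separate all the components simultaneously. A single event need not do this, as three distinct point masses show. Using a different event for each observation means that we only ever separate two measures at a time.

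### 6.2 Discussion of the Proof of Theorem 2

The original proof obtains a linear dependence from the dimension of a space of symmetric tensors. It then needs further arguments to show that no coefficient vanishes and that exactly $m$ coefficients have each sign. In the urn construction, the positivity of the weights and the number of components are evident from the start.

Explicitly, the component that gives $F$ probability $k/N$ has weight $2^{1-N}\binom Nk$. For $m=2$ and $\Omega=\{0,1\}$, the two mixtures are
$$
\mathscr P=\tfrac14\delta_{\mathrm{Ber}(0)}+\tfrac34\delta_{\mathrm{Ber}(2/3)},
\qquad
\mathscr P'=\tfrac34\delta_{\mathrm{Ber}(1/3)}+\tfrac14\delta_{\mathrm{Ber}(1)}.
$$
Both give the pairs $00,01,10,11$ the probabilities $\frac13,\frac16,\frac16,\frac13$.

## 7. Conclusion

We have given elementary proofs that $2m-1$ is the exact group size needed to identify all mixtures with $m$ components, on every nontrivial measurable space. A group of that size has one observation for each rival of a given component, which is enough to read off its weight. A smaller group cannot detect the parity of an urn with $2m-1$ balls.
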